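\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{\LARGE Self-Tuning Regulation and Sparse Identification of\\ Polynomial Hammerstein Systems without Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares self-tuning regulator for a Hammerstein system computes each input as a real root of an estimated polynomial. We analyze it with no dither, no projection and no prior bound on the parameters. The plant is assumed to be minimum phase, with a nonzero autoregressive part and a polynomial nonlinearity of odd degree. The reference is bounded and deterministic, and the noise is a sub-Gaussian martingale difference sequence with constant variance and dominated conditional densities. First, if the degree is known, the regulator is almost surely stable, optimal and strongly consistent, for every choice of roots and all upper bounds on the orders. Second, if only an upper bound on the degree is known, the same holds for a regulator that selects its regressors online, and this regulator finds the zero entries of the parameter after finitely many steps. Third, both regulators obey an exact logarithmic law. For the second, the accumulated excess tracking cost is asymptotically at most $\sigma^2\log n$ per nonzero parameter, where $\sigma^2$ is the noise variance. The key fact is that the closed loop excites every parameter direction at least at the rate $\log n$.
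\end{abstract}

\section{Introduction}

In a Hammerstein system, the input passes through a static nonlinearity before it reaches a linear plant. Expanding the nonlinearity in a basis turns the system into a linear regression. Since the orders and the basis are usually chosen generously, many entries of the parameter vector vanish. One would like to regulate the system and to find those entries from the same closed-loop record. The two aims conflict, because a good regulator imposes linear relations among the regressors.

For linear plants, the self-tuning regulator (STR) of \AA str\"om and Wittenmark \cite{AW} combines least squares (LS) with certainty equivalence. Guo and Chen \cite{GC} proved stability and optimality when the input gain is known or the algorithm is modified. Logarithmic laws for the tracking cost were obtained by Lai and Wei \cite{LW87}, using occasional probing, and by Guo \cite{Guo95}. Kumar \cite{Kumar} treated Gaussian noise outside a Lebesgue null set of parameters, but sparse vectors themselves form a null set. Recently Liu \cite{Liu} proved stability, optimal tracking and gain consistency of the linear LS regulator with unknown input gain.

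A self-tuner for Hammerstein systems goes back to Anbumani, Patnaik and Sarma \cite{APS}. Zhao and Chen \cite{ZC} proved optimality of a tracker based on weighted LS, and obtained consistency by adding a diminishing dither. Li \cite{Li} analyzed nonlinear STRs whose parameter lies in a known compact set. Zhao, Yin and Bai \cite{ZYB} showed that a weighted $L_1$ criterion finds the zero entries from finitely many closed-loop data, under an excitation condition. They verified it for Hammerstein systems in open loop and for linear STRs with dither. In their Example II they simulated a dithered LS regulator that takes a real root of an estimated cubic, without a closed-loop theorem for it.

This leaves two questions. Is the plain LS regulator for a polynomial Hammerstein system stable? And is dither needed at all in order to find the structure of the plant? To our knowledge neither has been answered. The difficulty is that the root is a discontinuous and unbounded function of the estimate. Moreover, redundant powers of the input grow faster than the output, and superlinear regressors can destabilize LS regulators \cite{Guo97}.

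We make three contributions, under assumptions A1)--A4) below. First, if the odd degree of the nonlinearity is known, the unmodified regulator is stable, optimal and strongly consistent, whichever real root is applied. Both orders may be overestimated, and no coprimeness is assumed. Second, if the degree is overestimated as well, a regulator that selects its regressors online has the same properties and settles on the exact support. Third, we find the exact asymptotic tracking cost of both regulators. For the second one it depends only on the true plant, the noise variance and the reference, and not on the size of the model.

Two parts of the argument have precedents. The growth estimate in Lemma \ref{Lgrowth} adapts the method of \cite{GC}. The route from a logarithmic information bound to gain consistency, and from there to stability, is taken for linear plants in \cite{Liu}. The main steps added here are an excitation bound that is uniform over all branches of the inverse nonlinearity (Lemma \ref{Lnoise}), a bound on the LS error in terms of the peak output (Lemma \ref{LV}), and an occupation-time argument that excites all remaining directions at once, even while the model switches (Lemmas \ref{Locc} and \ref{Lself}).

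Section II describes the system and the algorithms. Section III states and proves the main results and compares them with earlier ones. Section IV applies them to weighted $L_1$ identification. Section V works out two examples, and Section VI concludes.

{\em Notation.} The backward shift is $z$, the Euclidean norm is $\|\cdot\|$, and $\|v\|_R^2=v^TRv$. The norm of a polynomial is that of its coefficient vector. For $S\subset\{1,\dots,r\}$, $\R^S$ is the space of vectors supported in $S$, and $R^S$ is the corresponding principal submatrix of $R$. Time intervals consist of integers. The letters $c,C$ denote positive finite constants, which may depend on the sample path and change from line to line, but do not depend on time.

\section{Problem Formulation and Self-Tuning Algorithms}

Consider the system
\begin{align}
y_{k+1}=a(z)y_k+B(z)x_k+w_{k+1},\qquad x_k=f(u_k)=\sum_{l=1}^m d_lu_k^l,\qquad k\ge0,\label{sys}
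\end{align}
where $a(z)=a_1+\dots+a_pz^{p-1}$ and $B(z)=b_1+\dots+b_qz^{q-1}$. The initial values are deterministic. The signal $x_k$ is not observed, and all coefficients are unknown. The integers $p,q,m$ are known upper bounds, and $m$ is odd. With $r=p+qm$ and
\begin{align*}
\varphi_k&=[y_k\ \dots\ y_{k+1-p}\ \ u_k\ \dots\ u_k^m\ \ \dots\ \ u_{k+1-q}\ \dots\ u_{k+1-q}^m]^T,\\
\theta&=[a_1\ \dots\ a_p\ \ b_1d_1\ \dots\ b_1d_m\ \ \dots\ \ b_qd_1\ \dots\ b_qd_m]^T,
\end{align*}
we have $y_{k+1}=\theta^T\varphi_k+w_{k+1}$. The task is to track a reference $\{y_k^*\}$ and to find $\theta$ and its support $S^*=\{j:\theta(j)\ne0\}$. Tracking is measured by
\begin{align*}
e_k=y_{k+1}-y^*_{k+1}-w_{k+1},\qquad E_n=\sum_{k<n}e_k^2 .
\end{align*}
A controller that knows $\theta$ can make $e_k=0$.

Fix $\theta_0\in\R^r$ and $R_0>0$, and put
\begin{align*}
J_k(\vartheta)=\|\vartheta-\theta_0\|_{R_0}^2+\sum_{t<k}(y_{t+1}-\vartheta^T\varphi_t)^2,\qquad R_k=R_0+\sum_{t<k}\varphi_t\varphi_t^T .
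\end{align*}
The extreme eigenvalues of $R_k$ are $\lambda_{\min}(k)$ and $\lambda_{\max}(k)$. Let $\theta_k$ minimize $J_k$ over $\R^r$, and let $\theta_k^S$ minimize it over $\R^S$.

Let $\deg S$ be the highest power of an input, at any lag, among the regressors in $S$. Call $S$ {\em admissible} if $\deg S$ is odd and $S$ contains the coordinate of $u_k^{\deg S}$. That coordinate is the {\em leading} one of $S$. Define
\begin{align*}
\pen(S)=|S|+r\deg S,\qquad Y_k=3+\log(k+1)+\max_{0\le t\le k}|y_t|,\qquad \lambda_k=(\log Y_k)^{3/2}.
\end{align*}

\noindent\textbf{Algorithm I (unmodified STR)}

\noindent{\tt Step 1.} Set $S_k=\{1,\dots,r\}$.

\noindent{\tt Step 2.} Set $\hat\theta_k=\theta_k^{S_k}$ and apply any real solution $u_k$ of
\begin{align}
\hat\theta_k^T\varphi_k=y^*_{k+1}.\label{ce}
\end{align}

\noindent\textbf{Algorithm II (sparse STR)}

\noindent{\tt Step 1.} If $k=0$, or if $\det R_k$ is at least twice its value at the previous selection, select an admissible $S_k$ minimizing
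\begin{align*}
J_k(\theta_k^S)+\lambda_k\,\pen(S).
\end{align*}
Otherwise keep $S_k=S_{k-1}$.

\noindent{\tt Step 2.} As in Algorithm I.

Roots are chosen, and ties broken, by any measurable nonanticipating rule. We require $\theta_0^S$ to have a nonzero leading coordinate for each $S$ that the algorithm can use. This holds, for example, if $R_0$ is diagonal and $\theta_0$ has no zero entry.

\begin{remark}
In stable operation $\lambda_k$ is of order $(\log\log k)^{3/2}$, slightly above the Hannan--Quinn penalty \cite{HQ}. A large output raises the penalty and so removes redundant high powers. Recomputing only when a determinant doubles is a device from \cite{AY}.
\end{remark}

We use the following assumptions.
\begin{itemize}
\item[A1)] The noise and the inputs are adapted to a filtration $\{\cF_k\}$, with $\mathbb E[w_{k+1}|\cF_k]=0$ and $\mathbb E[w_{k+1}^2|\cF_k]=\sigma^2>0$. For a constant $\bar\sigma$, $\mathbb E[e^{tw_{k+1}}|\cF_k]\le e^{\bar\sigma^2t^2/2}$ for all real $t$. Given $\cF_k$, $w_{k+1}$ has a density bounded by a fixed integrable function $\bar p$.
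\item[A2)] $B(z)$ has no zero in $|z|\le1$, and $a(z)\not\equiv0$.
\item[A3)] The degree $m_0\le m$ of $f$ is odd.
\item[A4)] The reference $\{y^*_k\}$ is bounded and deterministic.
\end{itemize}

\begin{remark}
A1) covers every centered i.i.d.\ sub-Gaussian noise with a density. The plant may be open-loop unstable, and $f$ need not be monotone. By A2) and A3), $S^*$ is admissible and $\deg S^*=m_0$.

Both algorithms are well defined. By the LS recursion (\ref{rls}) below, given $\cF_k$, the leading coordinate of $\theta^S_{k+1}$ either equals that of $\theta_k^S$ or has a density. So it is almost surely never zero, and (\ref{ce}) has odd degree in $u_k$.
\end{remark}

\section{Theoretical Properties of the Self-Tuning Algorithms}

\subsection{Stability, Set Convergence and Parameter Convergence}

We first describe the directions in which perfect tracking hides the noise. Each $v\in\R^r$ can be written as
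\begin{align*}
v^T\varphi_k=\alpha_v(z)y_k+\sum_{j=0}^{q-1}g_j(u_{k-j}),
\end{align*}
with polynomials $g_j$ vanishing at $0$. Let $\cN$ be the subspace of those $v$ for which there is a polynomial $\beta_v(z)$ with
\begin{align}
\sum_jg_j(u)z^j=\beta_v(z)f(u),\qquad \alpha_v(z)B(z)=\beta_v(z)a(z).\label{N}
\end{align}
Then $\theta\in\cN$, and $v\mapsto\beta_v$ is linear and injective on $\cN$. Also
\begin{align*}
\dim\cN=1+\deg\gcd(a,B)+\min\{p-1-\deg a,\ q-1-\deg B\}.
\end{align*}
Let $\Pi$ be the orthogonal projection onto $\cN^\perp$. Define the bounded deterministic sequence $\bar\varphi_k\in\cN$ by
\begin{align*}
v^T\bar\varphi_k=B(z)^{-1}\beta_v(z)y^*_{k+1},\qquad v\in\cN,
\end{align*}
with zero initial values. For $S\supset S^*$ let $\nu_S=\dim(\cN\cap\R^S)\ge1$. Let $\zeta_k^S$ be the vector of inner products of $\bar\varphi_k$ with an orthonormal basis of $\cN\cap\R^S$, and put
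\begin{align*}
D_n(S)=(|S|-\nu_S)\log n+\log\det\Big(I+\sum_{k<n}\zeta_k^S\zeta_k^{S\,T}\Big).
\end{align*}
Thus $D_n(S)\le|S|\log n+O(1)$, and $D_n(S)=(|S|-\nu_S)\log n$ if $y^*\equiv0$.

\begin{theorem}\label{T1}
Assume A1)--A4) and $m_0=m$. Under Algorithm I the following statements hold almost surely.

(i) The loop is stable and optimal:
\begin{align*}
e_k\to0,\qquad \sum_{k<n}(y_k^2+u_k^{2m})=O(n),\qquad \frac1n\sum_{k=1}^n(y_k-y_k^*)^2\to\sigma^2 .
\end{align*}

(ii) We have $\liminf_n\lambda_{\min}(n)/\log n>0$, and
\begin{align*}
\|\hat\theta_n-\theta\|^2=O\Big(\frac{\log\log n}{\log n}\Big),\qquad \|\Pi(\hat\theta_n-\theta)\|^2=O\Big(\frac{\log\log n}{n}\Big).
\end{align*}

(iii) $E_n\sim\sigma^2D_n(\{1,\dots,r\})$.
\end{theorem}

\begin{theorem}\label{T2}
Assume A1)--A4). Under Algorithm II, almost surely, $S_n=S^*$ for all large $n$, statements (i) and (ii) hold, and
\begin{align*}
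E_n\sim\sigma^2D_n(S^*).
\end{align*}
In particular $\limsup_nE_n/\log n\le\sigma^2|S^*|$, whatever the upper bounds $p,q,m$ are.
\end{theorem}

We prove the two theorems together. From now on the hypotheses of one of them are in force, and all assertions about paths hold almost surely. We use two known results.

\begin{lemma}\label{Lknown}
(a) (\cite[Lemma 2]{LW82}) Let $\{\xi_k,\cF_k\}$ be martingale differences with bounded conditional variances, and let $g_k$ be $\cF_k$-measurable. Then $\sum_{k<n}g_k\xi_{k+1}=o(\sum_{k<n}g_k^2)+O(1)$.

(b) (\cite[Theorem 1]{AY}) Put $M_n=\sum_{k<n}\varphi_kw_{k+1}$ and $G_n=R_n-R_0$. For deterministic $Q>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
M_n^T(Q+G_n)^{-1}M_n\le\bar\sigma^2\log\frac{\det(Q+G_n)}{\delta^2\det Q}\qquad\mbox{for all }n.
\end{align*}
\end{lemma}

We next record some consequences of the assumptions. By A1), $w_k^2\le C\log(k+1)$. Put $\ell_n=\log(nY_n)$ and
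\begin{align*}
L_k=1+\sum_{t=0}^k\varrho^{k-t}(y_t^2+w_t^2),\qquad w_0=0,
\end{align*}
where $\varrho<1$ is close enough to $1$. Since $1/B$ is stable and $|u|^{m_0}\le C(1+|f(u)|)$,
\begin{align}
x_{k-1}^2\le CL_k,\qquad \max_{t<n}\|\varphi_t\|\le CY_n^m,\qquad \log\det R_n\le C\ell_n .\label{crude}
\end{align}

Define the ideal signals by $y_k^0=y_k^*+w_k$ for $k\ge1$ and $B(z)x_k^0=y^*_{k+1}-a(z)y_k^0$ for $k\ge0$, with zero initial values. Then $y_k-y_k^0=e_{k-1}$ and $B(z)(x_k-x_k^0)=e_k-a(z)(y_k-y_k^0)$. Hence
\begin{align}
\sum_{k<n}\big[(y_k-y_k^0)^2+(x_k-x_k^0)^2\big]\le C(1+E_n),\qquad \tr R_n\le Cn+C(1+E_n)^m.\label{ideal}
\end{align}
The second bound also uses $\sum_{k\le n}w_k^{2m}=O(n)$.

For $v\in\cN$ and $k\ge q$, (\ref{sys}) and (\ref{N}) give $B(z)v^T\varphi_k=\beta_v(z)(y^*_{k+1}+e_k)$. Therefore
\begin{align}
\varphi_k=\Pi\varphi_k+\bar\varphi_k+\epsilon_k,\qquad \|\epsilon_k\|\le C\varrho^k+C\sum_{t\le k}\varrho^{k-t}|e_t|,\label{split}
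\end{align}
and so $\sum_{k<n}\|\epsilon_k\|^2\le C(1+E_n)$.

Let $P_k^S$ be the inverse of $R_k^S$, padded with zeros. Put
\begin{align*}
h_k^S=\varphi_k^TP_k^S\varphi_k=\max_{0\ne v\in\R^S}\frac{(v^T\varphi_k)^2}{\|v\|^2_{R_k}},\qquad e_k^S=(\theta-\theta_k^S)^T\varphi_k,\qquad \gamma_k^S=\frac{(e_k^S)^2}{1+h_k^S}.
\end{align*}
The number $h_k^S$ increases with $S$, and we write $h_k$ for the full set. Since $1+h_k=\det R_{k+1}/\det R_k$,
\begin{align}
\sum_{k<n}\frac{h_k}{1+h_k}\le C\ell_n .\label{lev}
\end{align}
The LS recursion is
\begin{align}
\theta^S_{k+1}=\theta_k^S+\frac{P_k^S\varphi_k}{1+h_k^S}(e_k^S+w_{k+1}),\qquad P^S_{k+1}=P_k^S-\frac{P_k^S\varphi_k\varphi_k^TP_k^S}{1+h_k^S}.\label{rls}
\end{align}
At each step the minimum of $J_k$ on $\R^S$ grows by $(e_k^S+w_{k+1})^2/(1+h_k^S)$. Thus
\begin{align}
J_n(\theta_n^S)-J_n(\theta)=O(1)+\sum_{k<n}\Big[\gamma_k^S+\frac{2e_k^Sw_{k+1}}{1+h_k^S}-\frac{h_k^Sw_{k+1}^2}{1+h_k^S}\Big].\label{id}
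\end{align}
By (\ref{ce}), $e_k=e_k^{S_k}$. Finally, put
\begin{align*}
V_n=J_n(\theta)-J_n(\theta_n)=\|\theta_n-\theta\|^2_{R_n},\qquad W_n=\lambda_n+\max_{k\le n}V_k,\qquad \gamma_k=\frac{e_k^2}{1+h_k^{S_k\cup S^*}}.
\end{align*}
We have $V_n\le C+2M_n^TR_n^{-1}M_n$. Lemma \ref{Lknown}(b) with $Q=R_0$ therefore gives $V_n\le C\ell_n$.

\begin{lemma}\label{Lapriori}
For all $n\ge1$,
\begin{align*}
\|\hat\theta_n-\theta\|_{R_n}^2\le CW_n,\qquad \sum_{k<n}\big(\gamma_k^{S_n}+\gamma_k\big)\le C(\ell_n+\lambda_n),\qquad 1+E_n\le CY_n^3 .
\end{align*}
\end{lemma}

{\em Proof:} We first show that $\|\hat\theta_n-\theta_n\|^2_{R_n}\le CW_n$. This is trivial for Algorithm I. For Algorithm II, let $\tau\le n$ be the last selection time. Comparison with $S^*$ gives $J_\tau(\hat\theta_\tau)\le J_\tau(\theta)+C\lambda_\tau$, and hence $\|\hat\theta_\tau-\theta\|^2_{R_\tau}\le CW_n$. From $R_n\ge R_\tau$ and $\det R_n<2\det R_\tau$ we get $R_n\le2R_\tau$. Since $\hat\theta_n$ is the $R_n$-projection of $\theta_n$ onto $\R^{S_\tau}$,
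\begin{align*}
\|\hat\theta_n-\theta_n\|_{R_n}\le\|\hat\theta_\tau-\theta_n\|_{R_n}\le C\sqrt{W_n}.
\end{align*}
This proves the first bound, and also $J_n(\hat\theta_n)\le J_n(\theta)+CW_n$.

Apply Lemma \ref{Lknown}(a) to $w_{k+1}$ and $w_{k+1}^2-\sigma^2$ in (\ref{id}), for each of the finitely many $S$. With (\ref{lev}) this bounds $\sum_{k<n}\gamma_k^{S_n}$. Next fix $S$, and let $k'<n$ be the last time at which it is used. The terms $\gamma_k$ with $k<k'$ and $S_k=S$ sum to at most $\sum_{k<k'}\gamma_k^{S_{k'}}$. Also $\gamma_{k'}\le\|\hat\theta_{k'}-\theta\|^2_{R_{k'}}$. This gives the second bound.

Finally, $e_k^2\le2\gamma_k$ when $h_k\le1$. There are at most $C\ell_n\le CY_n$ other times $k<n$, and at each of them $e_k^2\le CY_n^2$. \hfill$\square$

The next lemma shows that the noise, fed back through the inverse of $f$, excites all of $\cN^\perp$. Filtering and deterministic offsets cannot cancel this excitation. Put $\omega_t=[\bar\varphi_t^T\ y^*_{t+1}\ \dots\ y^*_{t+2-q}]^T$, and set signals that are undefined at negative times to zero.

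\begin{lemma}\label{Lnoise}
Fix $\kappa\in(0,1]$. For all large $n$ with $Y_n\le n^{\kappa/4}$,
\begin{align*}
\sum_{t\in I}\big(H(z)v^T\varphi_t-\xi^T\omega_t\big)^2\ge c\,|I|\,\|v\|^2 .
\end{align*}
This holds simultaneously for all intervals $I\subset[0,n)$ with $|I|\ge n^\kappa$, all $v\in\cN^\perp$, all vectors $\xi$, and all polynomials $H$ with $\deg H<q$ and $\|H\|=1$.
\end{lemma}

{\em Proof:} We may take $\|v\|=1$. Put $p'=p+q-1$, $q'=2q-1$ and $s=p'+q'$. Then
\begin{align*}
H(z)v^T\varphi_t=F_{H,v}(\mathbf y,\mathbf u):=\sum_{i<p'}\tilde\alpha_i\mathbf y_i+\sum_{j<q'}\tilde g_j(\mathbf u_j),\qquad \mathbf y_i=y_{t-i},\quad \mathbf u_j=u_{t-j},
\end{align*}
where $\tilde\alpha(z)=H(z)\alpha_v(z)$ and $\sum_j\tilde g_jz^j=H(z)\sum_jg_jz^j$. Let $X_t=(\mathbf y,f(\mathbf u))$, with $f$ applied to each entry, and let $X_t^0$ be the same vector formed from the ideal signals. For $t\ge s$,
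\begin{align*}
X_t^0=\mu_t+\Lambda\mathbf w_t,\qquad \mathbf w_t=[w_t\ \dots\ w_{t-s+1}]^T,
\end{align*}
where $\mu_t$ is $\cF_{t-s}$-measurable and $\Lambda$ is a fixed matrix. The transfer function from $w$ to $x^0$ is $-a/B$, and its first nonzero Taylor coefficient has index below $p$. So the rows $\Lambda_j$ belonging to $x^0_{t-j}$, $j<q'$, are linearly independent.

{\em Step 1: a null set.} Fix $H$, $v$, a vector $\mu$ and a number $\tau$. Let $Z$ be the set of $\mathbf w\in\R^s$ for which some real $(\mathbf y,\mathbf u)$ satisfies
\begin{align}
(\mathbf y,f(\mathbf u))=\mu+\Lambda\mathbf w,\qquad F_{H,v}(\mathbf y,\mathbf u)=\tau.\label{Z}
\end{align}
We claim that $Z$ is Lebesgue null. Remove the finitely many hyperplanes on which some $f(\mathbf u_j)$ is a critical value of $f$. On each remaining convex cell, the real branches of $f^{-1}$ are analytic. If $Z$ were not null, then on some cell, for some branches $\phi_j$ of $f^{-1}$, $F_{H,v}$ would be a constant function of $\mathbf w$.

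The Hessian of that function is $\sum_j(\tilde g_j\circ\phi_j)''\Lambda_j^T\Lambda_j$. By independence of the rows, each $\tilde g_j\circ\phi_j$ is affine on an interval. As $\tilde g_j$ and $f$ are polynomials vanishing at $0$, it follows that $\tilde g_j=\tilde\beta_jf$ for constants $\tilde\beta_j$. The gradient vanishes too, so the first $s$ Taylor coefficients of $\tilde\alpha-\tilde\beta a/B$ are zero. Since $\deg(\tilde\alpha B-\tilde\beta a)<s$, we get $\tilde\alpha B=\tilde\beta a$. The identity $H(z)\sum_jg_j(u)z^j=\tilde\beta(z)f(u)$ shows that $H$ divides $\tilde\beta$. Cancelling $H$ gives (\ref{N}). Thus $v\in\cN$, a contradiction.

{\em Step 2: uniformity.} We have $\|\mu_t\|^2+\|\mathbf w_t\|^2\le C+C\sum_{j\le t}\varrho^{t-j}w_j^2$ with a deterministic $C$. By Chernoff's bound and the Borel--Cantelli lemma, for large $n$ all the intervals considered satisfy $\sum_{t\in I}w_t^2\le C|I|$, again with a deterministic $C$. Also $\max_{t\le n}w_t^2=o(|I|)$. So there is a deterministic $K$ such that $\|\mu_t\|\le K$ and $\|\mathbf w_t\|\le K$ for all but $|I|/10$ times $t\in I$.

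For $\delta\le1$, let $Z_\delta(H,v,\mu,\tau)$ be the set of $\mathbf w$ with $\|\mathbf w\|\le K$ for which both equations in (\ref{Z}) can be met with error at most $\delta$. Let $\mathfrak m$ be the finite measure on $\R^s$ with density $\prod_i\bar p(\mathbf w_i)$. We claim that $\mathfrak m(Z_\delta)\to0$ as $\delta\to0$, uniformly in $H$, $v$, $\tau$ and $\|\mu\|\le K$.

Indeed, the relevant $(\mathbf y,\mathbf u)$ and $\tau$ lie in a bounded set. If the claim failed, it would fail along a sequence with $\delta\to0$ and convergent parameters. The upper limit of the corresponding sets lies in the set $Z$ of the limiting parameters. Fatou's lemma then contradicts Step 1. Fix $\delta$ so that all these sets have $\mathfrak m(Z_\delta)\le1/10$.

{\em Step 3: counting.} Call $t\ge s$ regular if $\|\mu_t\|\le K$, $\|\mathbf w_t\|\le K$ and $\|X_t-X_t^0\|\le\delta$. By (\ref{ideal}) and Lemma \ref{Lapriori}, the last condition fails for at most $Cn^{3\kappa/4}=o(|I|)$ times. At regular times, $F_{H,v}$ is bounded by a deterministic $K'$ and is uniformly Lipschitz in $(H,v)$. Take a finite net of pairs $(H',v')$ that approximates it within $\delta/3$.

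Let $\tau_t$ be the point of $(\delta/3)\mathbb Z\cap[-K'-2,K'+2]$ nearest to $\xi^T\omega_t$, with ties broken downward. The sequence $(\tau_t)_{t<n}$ is determined by the position of $\xi$ relative to $O(n)$ deterministic hyperplanes in a space of fixed dimension. Hence it belongs to a deterministic family whose size is polynomial in $n$.

If $t$ is regular and $|H(z)v^T\varphi_t-\xi^T\omega_t|\le\delta/3$, then
\begin{align*}
\|\mu_t\|\le K\quad\mbox{and}\quad \mathbf w_t\in Z_\delta(H',v',\mu_t,\tau_t).
\end{align*}
For a fixed net point and a fixed sequence, this event has probability at most $1/10$ given $\cF_{t-s}$. Split $I$ into residue classes modulo $s$ and apply Azuma's inequality. The event occurs more than $|I|/5$ times with probability at most $s\exp(-c|I|)$, where $c$ is deterministic. A union bound and the Borel--Cantelli lemma exclude this for all large $n$. So at least half of the terms in the sum exceed $\delta^2/9$. \hfill$\square$

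Define the deterministic matrix $\bar R_n=I+n\Pi+\sum_{t<n}\bar\varphi_t\bar\varphi_t^T$.

\begin{lemma}\label{LV}
We have $V_n=O(\log Y_n)$. Moreover, for all large $n$ with $Y_n\le n^{1/4}$ and all $v$,
\begin{gather}
n\|\Pi v\|^2\le C\|v\|_{R_n}^2+C(1+E_n)\|v\|^2\le CY_n^3\|v\|^2_{R_n},\label{pe}\\
Y_n^{-2m-4}\bar R_n\le R_n\le Y_n^{2m+4}\bar R_n.\label{comp}
\end{gather}
\end{lemma}

{\em Proof:} If $Y_n>n^{1/4}$, then $V_n\le C\ell_n\le C\log Y_n$. So let $Y_n\le n^{1/4}$. Lemma \ref{Lnoise} with $\kappa=1$ and $H=1$ gives
\begin{align*}
cn\|\Pi v\|^2\le\sum_{t<n}\big((\Pi v)^T\varphi_t+v^T\bar\varphi_t\big)^2=\sum_{t<n}(v^T\varphi_t-v^T\epsilon_t)^2,
\end{align*}
which implies (\ref{pe}). By (\ref{crude}) and (\ref{split}),
\begin{align*}
\sum_{t<n}(v^T\varphi_t-v^T\bar\varphi_t)^2\le CnY_n^{2m}\|\Pi v\|^2+CY_n^3\|v\|^2 .
\end{align*}
Together with (\ref{pe}) and $Y_n\to\infty$, this proves both sides of (\ref{comp}).

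Let $n_i$ be the first $n$ with $\det\bar R_n\ge2^i$. For $i,j\ge1$, apply Lemma \ref{Lknown}(b) with $Q=2^{-j}\bar R_{n_i}$ and $\delta=(2ij)^{-2}$. All but finitely many of the resulting inequalities hold. Given $n$, take
\begin{align*}
i=\lfloor\log_2\det\bar R_n\rfloor=O(\log n),\qquad j=\lceil(2m+4)\log_2Y_n\rceil .
\end{align*}
Then $\bar R_{n_i}\le\bar R_n\le2\bar R_{n_i}$, so $Q\le R_n\le2^{2j+1}Q$ and $Q+G_n\le2R_n$. Hence $M_n^TR_n^{-1}M_n\le C(j+\log i)$. Since $Y_n\ge\log n$, this is $O(\log Y_n)$. \hfill$\square$

By Lemmas \ref{Lapriori} and \ref{LV},
\begin{align}
V_n=o(\lambda_n),\qquad \|\hat\theta_n-\theta\|^2_{R_n}\le C\lambda_n .\label{est}
\end{align}
At a selection time $k$ of Algorithm II we have $\lambda_k[\pen(S_k)-\pen(S^*)]\le V_k$. There are infinitely many selections, because $\sum_ky_k^2=\infty$ by Lemma \ref{Lknown}(a). So under Algorithm II,
\begin{align}
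\pen(S_k)\le\pen(S^*)\quad\mbox{for all large }k.\label{noover}
\end{align}
Let $\bar S$ consist of all output coordinates and all input powers up to $m_0$. Under either algorithm there is a finite $k_0$ with $S_k\subset\bar S$ for $k\ge k_0$.

\begin{lemma}\label{Lgrowth}
Call $n$ {\em tame} if $|u_k|^{2m_0}\le\ell_n^{2m_0+1}L_k$ for all $k<n$. Every large tame $n$ satisfies
\begin{align}
\log Y_n\le(\log n)^{3/5}.\label{small}
\end{align}
\end{lemma}

{\em Proof:} Put $\delta_k=\tr(P_k^{\bar S}-P_{k+1}^{\bar S})\ge0$, so that $\sum_k\delta_k<\infty$. By (\ref{crude}), the part of $\varphi_k$ in $\bar S$ has squared norm at most $CL_{k+1}$. Since $\varphi_k^TP_{k+1}^{\bar S}\varphi_k\le1$, we get $h_k^{\bar S}\le1+C\delta_kL_{k+1}$. For $k_0\le k<n$, this gives $e_k^2\le2\gamma_k+C\gamma_k\delta_kL_{k+1}$. By Lemma \ref{Lapriori},
\begin{align*}
L_{k+1}\le\varrho L_k+C_1\gamma_k\delta_kL_{k+1}+C\ell_n^{3/2}.
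\end{align*}

If $C_1\gamma_k\delta_k\le1-\sqrt\varrho$, then $L_{k+1}\le\sqrt\varrho L_k+C\ell_n^{3/2}$. At such a step, $\max\{L_k,C_2\ell_n^{3/2}\}$ does not increase, for a suitable constant $C_2$. The number of other steps is at most
\begin{align*}
C\sum_{k<n}\sqrt{\gamma_k\delta_k}\le C\sqrt{\ell_n+\lambda_n}.
\end{align*}
At each of them, (\ref{sys}) and tameness give $L_{k+1}\le C\ell_n^{2m_0+1}L_k$. Therefore $\eta=\log Y_n$ satisfies
\begin{align*}
\eta\le C\sqrt{\ell_n+\lambda_n}\,\log\ell_n\le C\big(\sqrt{\log n}+\eta^{3/4}\big)\log(\log n+\eta).
\end{align*}
If $\eta>(\log n)^{3/5}$, the right side is at most $C\eta^{5/6}\log\eta$. This is impossible for large $n$. \hfill$\square$

It remains to find excitation inside $\cN$. We shall see that a poorly excited direction would force $\Pi\hat\theta_k$ to stay far below its standard error. The next lemma, a discrete form of Tanaka's local time argument, shows that an LS estimate cannot do so for long. For fixed $S$ and $0\ne l\in\R^S$, put
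\begin{align*}
\pi_k=l^TP_k^Sl,\qquad \chi_k=\frac{l^T\theta_k^S}{\sqrt{\pi_k}},\qquad \rho_k=\frac{l^TP_k^S\varphi_k}{\sqrt{\pi_k(1+h_k^S)}}.
\end{align*}
Then $\pi_{k+1}=\pi_k(1-\rho_k^2)$ and $\rho_k^2\le h_k/(1+h_k)$.

\begin{lemma}\label{Locc}
For every small $\delta\in\{1/2,1/3,\dots\}$ and every $n$ with $|\chi_n|\le\delta$,
\begin{align*}
\sum_{k<n}\rho_k^2\,\mathbf 1\{|\chi_k|\le\delta,\ h_k\le\delta^4\}\le C\delta\Big(\ell_n+\sum_{k<n}\gamma_k^S\Big)+C_\delta,
\end{align*}
where $C$ does not depend on $\delta$.
\end{lemma}

{\em Proof:} Write $\mathbf 1_k$ for the indicator, and put $\tilde\rho_k=\rho_k/(1+h_k^S)^{1/2}$. By (\ref{rls}) and $\pi_{k+1}\le\pi_k$,
\begin{align*}
|\chi_{k+1}|\ge|\chi_k+\tilde\rho_k(e_k^S+w_{k+1})|,\qquad |\tilde\rho_ke_k^S|\le\rho_k^2+\gamma_k^S .
\end{align*}
The function $\Psi(x)=\sqrt{x^2+\delta^2}$ is even, convex and $1$-Lipschitz, with $\Psi''\ge1/(12\delta)$ on $[-2\delta,2\delta]$. If $\mathbf 1_k=1$, then $|\tilde\rho_k|\le\delta^2$ and $\tilde\rho_k^2\ge\rho_k^2/2$. Hence
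\begin{align*}
\Psi(\chi_{k+1})-\Psi(\chi_k)\ge\Psi'(\chi_k)\tilde\rho_kw_{k+1}-\rho_k^2-\gamma_k^S+\frac{\rho_k^2\mathbf 1_k}{48\delta}\,w_{k+1}^2\mathbf 1\{|w_{k+1}|\le1/\delta\}.
\end{align*}
Sum over $k<n$. The left side is at most $2$. By Lemma \ref{Lknown}(a), the first term on the right sums to at least $-\sum_{k<n}\rho_k^2-C_\delta$. For small $\delta$, the truncated square has conditional mean at least $\sigma^2/2$. So, by the same lemma, the last term sums to at least $\sigma^2(192\delta)^{-1}\sum_{k<n}\rho_k^2\mathbf 1_k-C_\delta$. Now use (\ref{lev}). \hfill$\square$

\begin{lemma}\label{Lself}
Every large $n$ that satisfies (\ref{small}) has $\lambda_{\min}(n)\ge c\log n$.
\end{lemma}

{\em Proof:} Under (\ref{small}) we have $\ell_n\le2\log n$ and $\lambda_n\le(\log n)^{9/10}$, while $Y_n$, $E_n$ and $\max_{t<n}\|\varphi_t\|$ are at most $n^{o(1)}$. Put $N_0=\lfloor n^{3^{-10}}\rfloor$ and $N_{i+1}=N_i^3$, so that $N_{10}\le n$. Let $N$ be one of $N_0,\dots,N_9$. By (\ref{ideal}), $\tr R_k\le Ck$ for $N\le k\le n$. Put
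\begin{align*}
\Theta=1+\max_{N\le t\le N^2}\|\hat\theta_t\| .
\end{align*}
We shall prove that, for a small $\delta$ not depending on $n$, every unit vector $v_0\in\cN$ satisfies
\begin{align}
\Theta^2\sum_{N\le t<N^2}(v_0^T\varphi_t)^2>\delta^4\log N .\label{claim}
\end{align}
Suppose that some $v_0$ violates this. The constants $c,C$ in Steps 1--4 do not depend on $\delta$ or $v_0$.

{\em Step 1: an inequality on short blocks.} Cut $[N,N^2)$ into blocks $I=[k,k+T)$ with $T=\lceil N^{1/4}\rceil$, discarding the remainder. Let $H=\beta_{v_0}$, so that $c\le\|H\|\le C$. For $v_1\in\cN$, (\ref{N}) gives $H\alpha_{v_1}=\beta_{v_1}\alpha_{v_0}$, and hence
\begin{align*}
H(z)v_1^T\varphi_t=\beta_{v_1}(z)v_0^T\varphi_t .
\end{align*}
For any $v$, take $v_1=v-\Pi v$. For $\varsigma\in\{0,1\}$ we obtain
\begin{align*}
H(z)\big((\Pi v)^T\varphi_t-\varsigma y^*_{t+1}\big)=H(z)\big(v^T\varphi_t-\varsigma y^*_{t+1}\big)-\beta_{v_1}(z)v_0^T\varphi_t .
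\end{align*}
Apply Lemma \ref{Lnoise}, with $\kappa=3^{-10}/5$, to $I$ without its first $q$ points. This yields
\begin{align}
T\|\Pi v\|^2\le C\sum_{t\in I}(v^T\varphi_t-\varsigma y^*_{t+1})^2+C\|v\|^2\sum_{t\in I}(v_0^T\varphi_t)^2 .\label{block}
\end{align}

{\em Step 2: good blocks.} Give $I=[k,k+T)$ the weight $T/k$. The total weight is $(1+o(1))\log N$. Call $I$ good if $S_t$ is constant on $[k,k+T]$ and
\begin{align*}
\sum_{t\in I}\frac{h_t}{1+h_t}\le\frac Tk\log n,\qquad \Theta^2\sum_{t\in I}(v_0^T\varphi_t)^2\le4\delta^4\frac Tk .
\end{align*}
There are $O(\log n)$ selections, so the blocks with a change of model have total weight $o(1)$. The blocks violating the first inequality have weight $O(1)$, by (\ref{lev}). Those violating the second have weight at most $\frac14\log N$. Hence some model $S$ is in use on good blocks of total weight at least $2^{-r-1}\log N$.

Let $\iota$ be the unit vector of the leading coordinate of $S$. Since $a\not\equiv0$, we have $\iota\notin\cN$. Let $l$ be the orthogonal projection of $\Pi\iota$ onto $\R^S$. Then $l\ne0$, and $|l^Tv|\le\|\Pi v\|$ for $v\in\R^S$. We use this $l$ in Lemma \ref{Locc}. In Steps 3 and 4, $I=[k,k+T)$ is a good block with model $S$. On $[k,k+T]$ we have $\pi_t\ge\|l\|^2/\tr R_t\ge c/k$.

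{\em Step 3: $\chi_t$ is small on the block.} We have $\sum_{t\in I}h_t\le2(T/k)\log n=o(1)$. So $h_t\le\delta^4$ on $I$, and $R_{k+T}\le2R_k$. By (\ref{rls}) and (\ref{ce}), $\|\hat\theta_{t+1}-\hat\theta_t\|_{R_t}\le CY_n\sqrt{h_t}$ for $t\in I$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|\hat\theta_{t'}-\hat\theta_t\|^2_{R_t}\le n^{o(1)}T^2/k,\qquad t,t'\in[k,k+T].
\end{align*}
Using (\ref{ce}) again, and $T^2/k\le CN^{-1/2}$,
\begin{align*}
\sum_{t\in I}(\hat\theta_{t'}^T\varphi_t-y^*_{t+1})^2\le n^{o(1)}\frac{T^2}k\sum_{t\in I}h_t=o(T/k).
\end{align*}
Now (\ref{block}) with $v=\hat\theta_{t'}$ and $\varsigma=1$ gives $k\|\Pi\hat\theta_{t'}\|^2\le C\delta^4+o(1)$. Therefore $|\chi_{t'}|\le\delta$ on $[k,k+T]$, if $\delta$ is small and $n$ is large.

{\em Step 4: $\pi_t$ decreases across the block.} Take $v=P^S_{k+T}l/\pi_{k+T}$. Then $l^Tv=1$, so $\|\Pi v\|\ge1$ and $\|v\|^2_{R_k}\ge1/\pi_k$. Also $\|v\|^2_{R_{k+T}}=1/\pi_{k+T}\le Ck$, so $\|v\|^2\le Ck$. By (\ref{block}) with $\varsigma=0$,
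\begin{align*}
T\le C\big(1/\pi_{k+T}-1/\pi_k\big)+C\delta^4T .
\end{align*}
For small $\delta$ it follows that
\begin{align*}
\sum_{t\in I}\rho_t^2\ge1-\frac{\pi_{k+T}}{\pi_k}\ge cT\pi_{k+T}\ge c\frac Tk .
\end{align*}
Sum over the good blocks with model $S$. Apply Lemmas \ref{Locc} and \ref{Lapriori} at the right endpoint of the last such block, where $S$ is in use and $|\chi|\le\delta$. We obtain
\begin{align*}
c\log N\le C\delta\log n+C_\delta .
\end{align*}
This is false for a small fixed $\delta$ and all large $n$, which proves (\ref{claim}).

{\em Step 5: iteration.} Suppose $\lambda_{\min}(N^3)\le\log n$, and let $v$ be a corresponding unit eigenvector of $R_{N^3}$. By (\ref{pe}), $\|\Pi v\|^2\le n^{o(1)}N^{-3}$. Hence $\sum_{t<N^2}((\Pi v)^T\varphi_t)^2=o(1)$. Applying (\ref{claim}) to the direction of $v-\Pi v$ gives $\lambda_{\min}(N^3)\ge c\,\Theta^{-2}\log n-o(1)$. By (\ref{est}), $\Theta^2\le C+C(\log n)^{9/10}/\lambda_{\min}(N)$. So in every case
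\begin{align*}
\lambda_{\min}(N^3)\ge c\min\big\{\log n,\ (\log n)^{1/10}\lambda_{\min}(N)\big\}.
\end{align*}
Ten applications, starting from $\lambda_{\min}(N_0)\ge\lambda_{\min}(0)>0$, prove the lemma. \hfill$\square$

{\em Proof of Theorems \ref{T1} and \ref{T2}:} Now let $\iota$ be the unit vector of the coordinate $u_k^{m_0}$, so that $\iota^T\theta=b_1d_{m_0}\ne0$. We begin with a criterion for tameness. Suppose that for each $k<n$ beyond a fixed time there is a $v\in\R^{\bar S}$ with
\begin{align}
\iota^Tv=1,\qquad \|v\|\le C\ell_n,\qquad |v^T\varphi_k|\le C\ell_n .\label{crit}
\end{align}
By (\ref{crude}), $|u_k|^{m_0}\le C\ell_n(|u_k|^{m_0-1}+\sqrt{L_k})$. So either $|u_k|\le C\ell_n$ or $|u_k|^{m_0}\le C\ell_n\sqrt{L_k}$. Hence $n$ is tame if it is large.

{\em The leading coefficient converges.} Put $\varpi_n=\iota^TP_n^{\bar S}\iota$ and let $n$ be large. If $\varpi_n\le\ell_n^{-2}$, then (\ref{est}) and $\hat\theta_n-\theta\in\R^{\bar S}$ give
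\begin{align*}
|\iota^T(\hat\theta_n-\theta)|^2\le C\varpi_n\lambda_n\le C\ell_n^{-1/2}.
\end{align*}
Otherwise $v=P_n^{\bar S}\iota/\varpi_n$ has $\|v\|_{R_n}<\ell_n$, so it satisfies (\ref{crit}) for all $k<n$. Then $n$ is tame. Lemmas \ref{Lgrowth} and \ref{Lself}, with (\ref{est}), give
\begin{align}
\|\hat\theta_n-\theta\|^2\le C(\log n)^{-1/10}.\label{slow}
\end{align}
Together the two cases show that $\iota^T\hat\theta_n\to\iota^T\theta$.

{\em Parameter and set convergence.} By (\ref{ce}) and (\ref{est}), $v=\hat\theta_k/\iota^T\hat\theta_k$ now satisfies (\ref{crit}) for every large $k$ and every $n>k$. Thus all large $n$ are tame. So (\ref{small}), (\ref{slow}) and $\lambda_{\min}(n)\ge c\log n$ hold for all large $n$. In particular $\hat\theta_n\to\theta$, and eventually $S_n\supset S^*$. Under Algorithm II, (\ref{noover}) then forces $S_n=S^*$. Write $S^\circ$ for the final model of either algorithm.

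{\em Stability and optimality.} By (\ref{pe}) and (\ref{est}), $\|\Pi(\hat\theta_k-\theta)\|\,\|\varphi_k\|\le k^{-1/2+o(1)}$. With (\ref{split}) this gives
\begin{align*}
|e_k|\le o(1)\big(1+\max_{t\le k}|e_t|\big).
\end{align*}
So $e_k$ is bounded, and then $e_k\to0$. Hence $Y_n=O(\log n)$. By Lemmas \ref{Lapriori} and \ref{LV}, $E_n=O(\log^3n)$ and $V_n=O(\log\log n)$. Statement (i) follows from (\ref{ideal}) and $n^{-1}\sum_{k\le n}w_k^2\to\sigma^2$.

{\em The logarithmic law.} By (\ref{split}) and (\ref{pe}),
\begin{align*}
\sqrt{h_k}\le\frac{\|\bar\varphi_k+\epsilon_k\|}{\sqrt{\lambda_{\min}(k)}}+k^{-1/2+o(1)}\to0 .
\end{align*}
For $S=S^\circ$, the left side of (\ref{id}) lies in $[-V_n,0]$. Lemma \ref{Lknown}(a) and $h_k\to0$ therefore give
\begin{align*}
(1+o(1))E_n=(\sigma^2+o(1))\log\det R_n^{S^\circ}+O(\log\log n).
\end{align*}
By (\ref{comp}), $\log\det R_n^{S^\circ}=\log\det\bar R_n^{S^\circ}+O(\log\log n)$.

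Split $v\in\R^{S^\circ}$ orthogonally as $v'+v''$, with $v'\in\cN\cap\R^{S^\circ}$. Then $c\|v''\|\le\|\Pi v\|\le\|v''\|$. Since $\bar\varphi_t$ is bounded, $\|v\|^2_{\bar R_n}$ is within constant factors of
\begin{align*}
n\|v''\|^2+\|v'\|^2+\sum_{t<n}(\bar\varphi_t^Tv')^2 .
\end{align*}
Thus $\log\det\bar R_n^{S^\circ}=D_n(S^\circ)+O(1)$. Also $D_n(S^\circ)\ge\log n$, because $\iota\notin\cN$. This proves $E_n\sim\sigma^2D_n(S^\circ)$.

{\em Rates.} For large $n$, $\hat\theta_n$ is the $R_n$-projection of $\theta_n$ onto a subspace containing $\theta$. So $\|\hat\theta_n-\theta\|^2_{R_n}\le V_n=O(\log\log n)$, which gives the first rate in (ii). The second follows from the first inequality in (\ref{pe}) and $E_n=O(\log n)$. \hfill$\square$

\subsection{Comparison with Earlier Excitation Conditions and Regulators}

Let $y^*\equiv0$. Then $\theta^TR_n\theta=E_n+O(1)$. Under either theorem, $\lambda_{\min}(n)$ therefore has exact order $\log n$, while $\lambda_{\max}(n)$ has order $n$. The Lai--Wei condition $\log\lambda_{\max}(n)=o(\lambda_{\min}(n))$ of \cite{LW82} fails. So does the stronger condition
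\begin{align}
\frac{\lambda_{\max}(n)}{\lambda_{\min}(n)}\sqrt{\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}}\to0\label{zyb}
\end{align}
of \cite{ZYB}. Consistency survives because the weighted error $V_n$ is $O(\log\log n)$ in this loop.

The dither used in \cite{ZYB} to obtain (\ref{zyb}) for linear plants has total energy of order $n^{1-\bar\varepsilon}$ with $\bar\varepsilon<1/4$. Theorem \ref{T2} finds the support at an excess tracking cost of order $\log n$, although under a more restrictive noise assumption. For $m=1$, $\dim\cN=1$ and $y^*\equiv0$, Theorem \ref{T1}(iii) gives the constant $(p+q-1)\sigma^2$ familiar from \cite{LW87,Guo95}. Table \ref{tab} lists the closest results.

\begin{table}[htbp]
\caption{Related Closed-Loop Results}\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
& Plant & Estimation and probing & Main conclusions\\
\hline
\cite{ZC} & Hammerstein & weighted LS, dither for consistency & optimality, consistency\\
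\cite{ZYB} & linear & LS and weighted $L_1$, dither & exact support, consistency\\
\cite{Liu} & linear & LS, unknown gain & stability, optimality, gain consistency\\
\cite{Li} & nonlinear & LS, known compact parameter set & stability, optimality\\
Theorem \ref{T1} & Hammerstein, known odd degree & plain LS, no dither & stability, consistency, exact cost\\
Theorem \ref{T2} & Hammerstein, odd degree $\le m$ & LS with selection, no dither & the same, and exact support\\
\hline
\end{tabular}
\end{table}

\section{Application to Weighted $L_1$ Identification without Dither}

Theorem \ref{T1} lets a convex criterion of the type used in \cite{Zou,ZYB} find the support from the data of the unmodified regulator, even when (\ref{zyb}) fails. Let $\check\theta_n$ minimize
\begin{align*}
J_n(\vartheta)+\varkappa_n\sum_{j=1}^r\frac{|\vartheta(j)|}{|\theta_n(j)|},
\end{align*}
where $\vartheta(j)$ is set to zero if $\theta_n(j)=0$.

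\begin{proposition}
Assume the hypotheses of Theorem \ref{T1}. Suppose also that $a(z)$ and $B(z)$ are coprime and $|a_p|+|b_q|\ne0$. If $\varkappa_n/\log\log n\to\infty$ and $\varkappa_n/\log n\to0$, then almost surely $\check\theta_n\to\theta$, and $\check\theta_n$ has support $S^*$ for all large $n$.
\end{proposition}

{\em Proof:} Comparing the criterion at $\check\theta_n$ and at $\theta$ gives $\|\check\theta_n-\theta_n\|^2_{R_n}\le V_n+C\varkappa_n\le C\varkappa_n$. By Theorem \ref{T1}(ii), $\check\theta_n\to\theta$.

The extra hypotheses say that $\cN$ is spanned by $\theta$. So for $j\notin S^*$ we have $|\theta_n(j)|\le\|\Pi\theta_n\|\le C\sqrt{\log\log n/n}$. If $\check\theta_n(j)\ne0$, stationarity in that coordinate gives
\begin{align*}
c\,\varkappa_n\sqrt{\frac n{\log\log n}}\le\frac{\varkappa_n}{|\theta_n(j)|}=2\big|[R_n(\check\theta_n-\theta_n)](j)\big|\le C\sqrt{n\varkappa_n}.
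\end{align*}
This is impossible for large $n$. \hfill$\square$

\begin{remark}
For every $v\in\cN$, the polynomial $g_0$ is a multiple of $f$. Hence, under either theorem, the ratios $d_l/d_{m_0}$ read from $\hat\theta_n$ have error $O(\sqrt{\log\log n/n})$. The shape of the nonlinearity is learned at the usual rate of a persistently excited experiment.
\end{remark}

\section{Examples}

Both examples are analytical.

{\em Example I.} The plant simulated in Example II of \cite{ZYB} is
\begin{align*}
y_{k+1}=0.5y_k+2(u_k+u_k^3)+w_{k+1},
\end{align*}
with Gaussian noise and a square-wave reference of amplitude one. Take $p=q=1$ and $m=3$, and remove the dither. By Theorem \ref{T1}, the regulator is stable and consistent, with $E_n\sim4\sigma^2\log n$. By Theorem \ref{T2}, Algorithm II has $E_n\sim3\sigma^2\log n$ for all $p,q\ge1$ and all odd $m\ge3$. For $y^*\equiv0$ the two constants become $3\sigma^2$ and $2\sigma^2$.

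{\em Example II.} The hypothesis $m_0=m$ cannot be dropped from Theorem \ref{T1}. Consider $y_{k+1}=y_k+u_k+w_{k+1}$ with i.i.d.\ Gaussian noise and $y^*\equiv0$. Run Algorithm I with $p=q=1$ and $m=3$, always applying the largest real root. We show that (i)--(iii) hold together only with probability zero.

Work on the event that they hold. Here $e_k=y_k+u_k$, so $u_k=-w_k+e_k-e_{k-1}$. Let $U_k=[u_k\ u_k^2\ u_k^3]^T$, and let $U_k^0$ be the same vector with $-w_k$ in place of $u_k$. Then $\sum_{k<n}\|U_k-U_k^0\|^2=O(\log^3n)$, and $n^{-1}\sum_{k<n}U_kU_k^T$ tends to a deterministic matrix $\Gamma>0$.

Write $(\theta_n-\theta)^T\varphi_k=\tau_ne_k+\eta_n^TU_k$, where $\tau_n=\theta_n(1)-1$. The last two entries of $\eta_n$ are the estimated coefficients of $u^2$ and $u^3$. The normal equations give
\begin{align*}
\Big(\sum_{k<n}U_kU_k^T\Big)\eta_n+\tau_n\sum_{k<n}U_ke_k=\sum_{k<n}U_kw_{k+1}+O(1).
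\end{align*}
Splitting the sum at $n/\log n$ and using (iii) shows that $\sum_{k<n}U_ke_k=o(\sqrt{n\log n})$. By (ii) and Lemma \ref{Lknown}(a), and by the law of the iterated logarithm for stationary ergodic martingale differences \cite{Stout},
\begin{align*}
\eta_n=\frac1n\Gamma^{-1}\sum_{k<n}U_k^0w_{k+1}+o\big(\sqrt{\log\log n/n}\big).
\end{align*}
The same law shows that $\|\eta_n\|=O(\sqrt{\log\log n/n})$ and that $\eta_n(3)<0$ infinitely often. At such large times, the cubic in (\ref{ce}) is positive at $u=n^{1/5}$ and tends to $-\infty$ as $u\to\infty$. Hence $u_n>n^{1/5}$, which contradicts $e_n\to0$.

By Theorem \ref{T2}, Algorithm II with the same root rule satisfies (i) and (ii), and has $E_n\sim\sigma^2\log n$.

\section{Concluding Remarks}

For Hammerstein systems satisfying A1)--A4), certainty equivalence supplies enough excitation by itself. Plain LS suffices when the degree is known. When the degree is only bounded, sparse selection inside the loop gives stability for every root rule, finds the support, and removes the redundant parameters from the asymptotic cost.

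Several cases are not covered. We do not know whether Algorithm I is stable for an overestimated degree when the root of smallest modulus is used. We do not treat $a\equiv0$, where the ideal controller feeds no noise back, nor colored or heavy-tailed noise. Finally, each of the $O(\log n)$ selections in Algorithm II searches over subsets, and a convex replacement inside the loop would be useful.

\end{document}
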